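# A Short Analysis of Local Search for Universal Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** In universal facility location, clients of unit demand in a metric space are assigned to facilities. Each client pays the distance to its facility, and each facility pays a non-decreasing function of its load. Angel, Nguyen and Regnault showed that local search gives a $(5.83+\epsilon)$-approximation. We give a short, self-contained proof of this guarantee, using a single local operation that differs from theirs. The case analysis of earlier proofs is replaced by one scan of a sorted list, and the proof also yields the ratio $5+\epsilon$ of Bansal, Garg and Gupta. A separate argument recovers the bounds of Angel et al. for their own operations.

## 1 Introduction

The best known approximation algorithms for facility location with load-dependent costs use local search. They are easy to state, but their analyses cover a transportation forest by local operations, and this has required several classes of vertices and a number of cases. We show that one test suffices.

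**Universal Facility Location** We are given a set $\mathcal C$ of $n$ clients of unit demand, a set $\mathcal F$ of $m$ facilities, and a metric $d$ on $\mathcal C\cup\mathcal F$. Each facility $i$ has a non-decreasing, non-negative cost function $f_i$ with $f_i(0)=0$. The distances and the values $f_i(1),\dots,f_i(n)$ are rational numbers listed in the input.

An *allocation* is a vector $u\in\{0,\dots,n\}^{\mathcal F}$ with $\sum_i u_i\ge n$. Its *facility cost* is $C_f(u)=\sum_i f_i(u_i)$. Its *connection cost* $C_s(u)$ is the least total distance of an assignment that sends at most $u_i$ clients to each facility $i$; this is a min-cost flow problem. The goal is to minimize $C(u)=C_s(u)+C_f(u)$. A *solution* is an allocation with $\sum_i u_i=n$. Discarding unused capacity turns any allocation into a solution of no greater cost.

**Related works** Korupolu, Plaxton and Rajaraman [8] and Chudak and Williamson [4] analyzed local search for uniform hard capacities. Pál, Tardos and Wexler [10] handled arbitrary capacities by means of a transportation forest. Zhang, Chen and Ye [12] improved their ratio to $3+2\sqrt2+\epsilon\approx5.83+\epsilon$, and Bansal, Garg and Gupta [2] to $5+\epsilon$.

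For the universal problem, Mahdian and Pál [9] obtained $7.88+\epsilon$ and Vygen [11] obtained $6.702+\epsilon$. Following the scheme of [12, 7], Angel, Nguyen and Regnault [1] proved that a local optimum $u$ for their operations satisfies
$$C_s(u)\le C_s(u^*)+C_f(u^*),\qquad C_f(u)\le 4C_s(u^*)+5C_f(u^*),\tag{1}$$
where $u^*$ is an optimum. They deduced the ratio $3+2\sqrt2+\epsilon$ by scaling. Their proof divides the facilities that lose capacity into dominant and non-dominant ones, and those that gain capacity into strong and weak ones. It then treats three cases, one of which rests on a partition lemma from [12].

The work closest to ours is the $(5+\epsilon)$-approximation of Bansal, Garg and Gupta [3] for the universal problem. Dabas [5] recently extended their analysis to outliers, and Section 4 of [5] gives an account of it. That analysis also classifies the vertices on both sides of the forest, orders certain remainders, and treats an exceptional facility separately.

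**Contributions** Sections 2.1–2.3 prove (1) and the ratio $5+\epsilon$, hence also $5.83+\epsilon$, for a local search with one operation. The ratio is not new; the contribution is the proof. Its core is Lemma 4, which scans the children of a vertex in order of flow and applies one test to each. The proof needs no strong and weak facilities, remainders, exceptional facility, partition lemma or scaling.

Several ingredients are borrowed. The path decomposition comes from [8, 4, 9], and the pivot from [9]. The forest, the grouping of children into a few operations, and the idea of sending flow to the children of a sibling come from [10]. The use of leftover capacity, the reduction to one partly filled facility, and the final count of five openings against twice the flow come from [2, 3]. We absorb the leftover capacity into modified costs, so that it plays no role in the forest argument. To our knowledge the scan is new.

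Section 2.4 is not needed for these results. It proves (1) and the ratio $3+2\sqrt2+\epsilon$ for the original operations of [1], so that their theorem is also covered as stated. That section keeps the scheme of [12, 1] and only shortens its verification.

## 2 Algorithm and Analysis

### 2.1 Operations

Let $u$ be a solution and let $e_t$ be the unit vector of facility $t$. Our operation adds capacity at one facility and then moves capacity through a hub.

- `Add-pivot`$(t,\delta,h)$, for $t,h\in\mathcal F$ and an integer $0\le\delta\le n-u_t$: put $v=u+\delta e_t$, and replace $u$ by an allocation $w$ with $\sum_i w_i=n+\delta$. The *estimate* of this choice of $w$ is
$$E=C_s(v)+\sum_{i\in\mathcal F}\Big(f_i(w_i)+|w_i-v_i|\,d(i,h)\Big).$$

**Lemma 1.** *We have $C(w)\le E$, and an operation of least estimate can be found in polynomial time.*

*Proof.* Moving one unit of capacity from $i$ to $i'$ forces at most one client to move, so it raises $C_s$ by at most $d(i,i')\le d(i,h)+d(h,i')$. Pairing the units removed from $v$ with the units added to it gives $C(w)\le E$.

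Try all $(t,\delta,h)$. For each, compute $C_s(v)$ and number the facilities $1,\dots,m$. Let $M(k,a)$ be the least value of the first $k$ terms of the sum, subject to $w_1+\dots+w_k=a$. Then $M(0,0)=0$, $M(0,a)=\infty$ for $a>0$, and
$$M(k,a)=\min_{0\le z\le\min(a,n)}\big\{M(k-1,a-z)+f_k(z)+|z-v_k|\,d(k,h)\big\}.$$
This gives $M(m,n+\delta)$ and a best $w$ in $O(mn^2)$ steps. $\square$

### 2.2 The Local Search Algorithm

For $\eta\ge0$, call a solution $u$ *$\eta$-stable* if every estimate is at least $C(u)-\eta$. Fix $0<\epsilon\le1$ and start from any solution. While the current solution $u$ is not $\eta$-stable for $\eta=\epsilon C(u)/(30m)$, apply an operation of least estimate and discard unused capacity.

Each step multiplies the cost by less than $1-\epsilon/(30m)$. After clearing denominators, all costs are non-negative integers of polynomial length. The running time is therefore polynomial in the input size and $1/\epsilon$.

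### 2.3 The Analysis

Let $u$ be $\eta$-stable and let $u^*$ be any solution. Write $C_s,C_f$ and $C_s^*,C_f^*$ for their costs. The *sources* and *sinks* are
$$\mathcal F^+=\{i:u_i>u_i^*\},\qquad \mathcal F^-=\{i:u_i<u_i^*\}.$$
For a facility $i$, a source $s$ and a sink $t$, put
$$b_i=|u_i-u_i^*|,\qquad g_s=f_s(u_s)-f_s(u_s^*),\qquad \Delta_t=f_t(u_t^*)-f_t(u_t).$$
We write $b(A)=\sum_{i\in A}b_i$, and likewise for other vectors. With $\Delta=\sum_t\Delta_t$, we have
$$C_f-C_f^*=g(\mathcal F^+)-\Delta,\qquad \Delta\le C_f^*.\tag{2}$$

A *plan* is a function $y\ge0$ on $\mathcal F^+\times\mathcal F^-$ that sends $b_s$ out of every source $s$ and $b_t$ into every sink $t$. For edge lengths $\ell$, its cost is $\ell(y)=\sum_{s,t}y(s,t)\ell(s,t)$.

**Strategy** By (2), we must bound $g(\mathcal F^+)$. Lemma 2 provides a cheap plan, and a rate $\rho_t$ at which spare capacity at a sink $t$ lowers the connection cost. Lemma 3 turns stability into two inequalities on stars. Lemma 4 extends these inequalities from stars to a whole plan.

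**Lemma 2.** *There are an integral plan $y$ with $d(y)\le C_s+C_s^*$ and numbers $\rho_t\ge0$, for $t\in\mathcal F^-$, such that*
$$C_s(u+\delta e_t)\le C_s-\delta\rho_t\quad(\delta=0,\dots,b_t),\qquad G:=\sum_t b_t\rho_t\ \ge\ C_s-C_s^*.$$

*Proof.* Let $\sigma,\sigma^*$ be optimal assignments for $u,u^*$. Draw an arc from $\sigma(j)$ to $\sigma^*(j)$ for every client $j$. At facility $i$, out-degree minus in-degree is $u_i-u_i^*$. So the arcs decompose into cycles and source-to-sink paths, with $b_s$ paths starting at each source $s$ and $b_t$ ending at each sink $t$. Let $y(s,t)$ count the paths from $s$ to $t$. The triangle inequality gives $d(y)\le C_s+C_s^*$.

To *switch* a path or cycle is to reassign its clients from $\sigma$ to $\sigma^*$. Its *saving* is the resulting decrease in connection cost. The savings sum to $C_s-C_s^*$. Switching a cycle changes no load, so its saving is at most $0$.

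Let $\rho_t$ be the average saving of the paths ending at $t$, or $0$ if that average is negative. Then $G\ge C_s-C_s^*$. Switching a path raises the load only at its last vertex, and by one. If $\rho_t>0$, switching the $\delta$ best paths ending at $t$ thus respects $u+\delta e_t$ and saves at least $\delta\rho_t$. If $\rho_t=0$, keep $\sigma$. $\square$

We now credit each sink $t$ with its full saving $b_t\rho_t$, and charge $\rho_t$ for each unit sent to it:
$$c_t=\Delta_t-b_t\rho_t+\eta,\qquad \ell(s,t)=d(s,t)+\rho_t.$$
Since $\rho\ge0$, all sources $s,s'$ and sinks $t,t'$ satisfy
$$\ell(s,t')\le\ell(s,t)+\ell(s',t)+\ell(s',t').\tag{3}$$

**Lemma 3.** *For every sink $t$ and every set $A$ of sources with $b(A)\le b_t$,*
$$g(A)\le c_t+\sum_{s\in A}b_s\,\ell(s,t).\tag{O}$$
*In particular $c_t\ge0$. For every source $s$, every set $T$ of sinks, and all reals $0\le z_t\le b_t$ with $z(T)=b_s$,*
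$$g_s\le\sum_{t\in T}\big(c_t+z_t\,\ell(s,t)\big).\tag{C}$$

*Proof.* For (O), use `Add-pivot`$(t,\delta,t)$ with $\delta=b_t-b(A)$. Let $w$ equal $u^*$ on $A\cup\{t\}$ and $u$ elsewhere. Stability and Lemma 2 give
$$-\eta\le E-C(u)\le-\delta\rho_t+\Delta_t-g(A)+\sum_{s\in A}b_s\,d(s,t),$$
which is (O). Taking $A=\emptyset$ gives $c_t\ge0$.

For fixed $T$, the right side of (C) is least when the sinks are filled in increasing order of $\ell(s,\cdot)$. Sinks left empty may be dropped, because $c\ge0$. So we may assume that $z$ is integral and that $z_t=b_t$ for every $t\in T$ except possibly one sink $r\in T$. Use `Add-pivot`$(r,\delta,s)$ with $\delta=b_r-z_r$. Let $w$ equal $u^*$ on $T\cup\{s\}$ and $u$ elsewhere. Since $\delta\rho_r=\sum_{t\in T}(b_t-z_t)\rho_t$,
$$-\eta\le-\delta\rho_r-g_s+\sum_{t\in T}\big(\Delta_t+z_t\,d(s,t)\big)=-g_s+\sum_{t\in T}\big(c_t+z_t\,\ell(s,t)\big)-|T|\eta.$$
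As $|T|\ge1$, this gives (C). $\square$

The next lemma uses only (3), (O), (C) and $c,\ell\ge0$.

**Lemma 4.** *Every plan $y$ satisfies $g(\mathcal F^+)\le5\,c(\mathcal F^-)+2\,\ell(y)$.*

*Proof.* If the support of $y$ contains a cycle, alternately raise and lower the flow around it, in a direction that does not increase $\ell(y)$, until an edge vanishes. We may thus assume that the support is a forest. Root each tree at a sink, and let $K(v)$ be the set of children of $v$.

A source $s$ with parent $t$ sends $y_s=y(s,t)>0$ to its parent and $x_s=b_s-y_s$ to its children. Put
$$\mu_s=y_s\,\ell(s,t)+\sum_{t'\in K(s)}\big(c_{t'}+y(s,t')\,\ell(s,t')\big).$$
Each edge meets one source and each sink has at most one parent, so $\mu(\mathcal F^+)\le\ell(y)+c(\mathcal F^-)$. It therefore suffices to prove, for every sink $t$ with children, that
$$g(K(t))\le2\mu(K(t))+3c_t.\tag{4}$$

Number the children of $t$ so that $y_1\le\dots\le y_k$. Mark child $1$, and scan $i=2,\dots,k$ with the following rule:

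> Mark $i$ if $x_i\ge y_j$, where $j$ is the child marked most recently.

*Marked children.* Let $j<i$ be consecutive marked children. Apply (C) to $j$, sending $y(j,t')$ to each $t'\in K(j)$ and $(y_j/x_i)\,y(i,t')\le y(i,t')$ to each $t'\in K(i)$. These amounts total $b_j$. For $t'\in K(i)$, bound $\ell(j,t')$ by $\ell(j,t)+\ell(i,t)+\ell(i,t')$, using (3). Since $y_j\le y_i$, we get
$$g_j\le\mu_j+\mu_i.$$
For the last marked child $j$, apply (C) with the amounts $y(j,\cdot)$ to get $g_j\le\mu_j+c_t$. Summing, the set $N$ of marked children satisfies $g(N)\le2\mu(N)+c_t$.

*Unmarked children.* If $i$ is unmarked, then $x_i<y_j\le y_{i-1}$, so
$$b_i\le y_{i-1}+y_i\le2y_i.$$
Let $A$ be the set of unmarked children of even index. The pairs $\{i-1,i\}$, for $i\in A$, are disjoint. Hence $b(A)\le y_1+\dots+y_k\le b_t$, and (O) gives
$$g(A)\le c_t+\sum_{i\in A}2y_i\,\ell(i,t)\le2\mu(A)+c_t.$$
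The same holds for the unmarked children of odd index. The three bounds add up to (4). $\square$

**Theorem 1.** *Let $u$ be $\eta$-stable for* `Add-pivot` *and let $u^*$ be any solution. Then*
$$C_s\le C_s^*+C_f^*+m\eta,\qquad C_f\le4C_s^*+5C_f^*+5m\eta,\tag{5}$$
*and $C(u)\le5C(u^*)+5m\eta$. In particular, local optima satisfy (1), and the algorithm of Section 2.2 is a polynomial-time $(5+\epsilon)$-approximation.*

*Proof.* For the plan $y$ of Lemma 2,
$$\ell(y)=d(y)+G\le C_s+C_s^*+G\le2C_s^*+2G.$$
Also $0\le c(\mathcal F^-)\le\Delta-G+m\eta$. By (2) and Lemma 4,
$$C_f\le C_f^*-\Delta+5(\Delta-G+m\eta)+4C_s^*+4G\le5C_f^*+4C_s^*-G+5m\eta.$$
Lemma 2 gives $C_s\le C_s^*+G$. Since $0\le G\le C_f^*+m\eta$, these two inequalities imply (5). Their sum is $C(u)\le5C(u^*)+5m\eta$.

When the algorithm stops, $5m\eta=\epsilon C(u)/6$. Hence $C(u)\le5C(u^*)/(1-\epsilon/6)\le(5+\epsilon)C(u^*)$. $\square$

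### 2.4 The Operations of Angel, Nguyen and Regnault

The algorithm of [1] has two operations.

- `Add` replaces $u$ by $u+\delta e_t$. Its estimate is $C(u+\delta e_t)$.
- `Open-close` chooses facilities $t$ and $s$, and moves integral amounts of capacity from $s$ to $t$, from other facilities to $t$, and from $s$ to the remaining facilities. Any of the amounts may be zero. Its estimate is $C_s(u)$, plus the new facility cost, plus the sum of the amounts times the distances they travel.

As in Lemma 1, the estimates bound the new cost from above. They are minimized by the same dynamic program with two running totals, one into $t$ and one out of $s$.

**Theorem 2.** *If $u$ is $\eta$-stable for* `Add` *and* `Open-close`*, then (5) holds for every solution $u^*$. After a scaling of the facility costs, local search with these operations is a polynomial-time $(3+2\sqrt2+\epsilon)$-approximation.*

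*Proof.* Lemma 2 did not use stability, so it still applies. Now put $c_t=\Delta_t+\eta$ and $\ell=d$. Adding $b_t$ units at $t$ shows that $b_t\rho_t\le c_t$, which gives the first inequality of (5). For integral amounts, (O) and (C) follow directly from stability under `Open-close` and the monotonicity of the $f_i$. We will show that
$$g(\mathcal F^+)\le3\,c(\mathcal F^-)+2\,d(y).\tag{6}$$
By (2), this gives $C_f\le3C_f^*+2(C_s+C_s^*)+3m\eta$, and hence the second inequality of (5).

Make $y$ a rooted forest as in Lemma 4; it stays integral. Let $p_t$ be the flow into a sink $t$ from its parent, with $p_t=0$ at a root. Split $2p_t$ into $a_t=\min(2p_t,b_t)$ and $a'_t=2p_t-a_t$, both at most $b_t$. For a source $s$ with parent $t$, put
$$\nu_s=y_s\,d(s,t)+\sum_{t'\in K(s)}\big(c_{t'}+a_{t'}d(s,t')\big),\qquad \nu'_s=y_s\,d(s,t)+\sum_{t'\in K(s):\,a'_{t'}>0}\big(c_{t'}+a'_{t'}d(s,t')\big).$$
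Let $k_t=1$ if $a'_t>0$, and $k_t=2$ otherwise. Then $(\nu+\nu')(\mathcal F^+)\le2d(y)+\sum_t(3-k_t)c_t$. So (6) follows once we prove, for every sink $t$, that
$$g(K(t))\le(\nu+\nu')(K(t))+k_tc_t.\tag{7}$$

Let $D=\{i\in K(t):b_i\le2y_i\}$. For each child $i\notin D$, put $r_i=\max\{0,\,b_i-a(K(i))\}$. We have $r_i\le y_i$, because $a(K(i))\ge x_i$. We have $r_i\le a'(K(i))$, because $(a+a')(K(i))=2x_i\ge b_i$.

Sort these children by increasing $r_i$. If $i$ follows $j$, apply (C) to $j$, sending $b_j-r_j$ to $K(j)$ within the bounds $a$, and $r_j$ to $K(i)$ within the bounds $a'$. As $r_j\le\min(y_j,y_i)$, this gives $g_j\le\nu_j+\nu'_i$. It remains to handle $D$ and the last child $q$ in this order. If there is no such child, omit $q$ below and read $y_q=0$.

Let $A\subseteq D$ and $h\in K(t)\setminus A$ satisfy $y_h+2y(A)\le b_t$, where $y(A)=\sum_{i\in A}y_i$. One `Open-close` sends $b_i\le2y_i$ from each $i\in A$ to $t$, and sends $b_h$ out of $h$ according to $y$. It gives
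$$g_h+g(A)\le c_t+\nu_h+(\nu+\nu')(A).$$
The same holds with $h$ omitted. So (7) follows if at most $k_t$ such pairs $(h,A)$ partition $D\cup\{q\}$.

If $D=\emptyset$, the pair $(q,D)$ will do. It also does if $a'_t>0$, since then $y_q+2y(D)\le2(b_t-p_t)<b_t$. Otherwise, list $D$ in any order and let $h$ be a median for the weights $y_i$. The children on the two sides of $h$ form sets $A,A'$ with $y(A)\le y(A')\le y(D)/2$. The pairs $(h,A)$ and $(q,A')$ will do, because
$$y_h+2y(A)\le y(D)\le b_t,\qquad y_q+2y(A')\le y_q+y(D)\le b_t.$$
This proves (7), and with it (5).

Finally, run the search of Section 2.2 with these operations and the facility costs $\lambda f_i$. In terms of the original costs, (5) gives
$$C(u)\le(1+4/\lambda)\,C_s^*+(5+\lambda)\,C_f^*+(1+5/\lambda)\,m\eta.$$
For $\lambda=2\sqrt2-2$, the first two coefficients equal $3+2\sqrt2$, and the last term is at most $\epsilon C(u)/4$. A rational $\lambda$ within $O(\epsilon)$ of this value gives the ratio $3+2\sqrt2+O(\epsilon)$. Rescaling $\epsilon$ completes the proof. $\square$

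## References

1. E. Angel, K. T. Nguyen, and D. Regnault. Improved local search for universal facility location. In *Proc. Computing and Combinatorics (COCOON)*, 2013.
2. M. Bansal, N. Garg, and N. Gupta. A 5-approximation for capacitated facility location. In *Proc. 20th ESA*, pages 133–144, 2012.
3. M. Bansal, N. Garg, and N. Gupta. A 5-approximation for universal facility location. In *Proc. FSTTCS*, LIPIcs, article 24, 2018.
4. F. A. Chudak and D. P. Williamson. Improved approximation algorithms for capacitated facility location problems. *Mathematical Programming*, 102(2):207–222, 2005.
5. R. Dabas. A constant-factor approximation for capacitated facility location with outliers. arXiv:2611.04094, 2026.
6. Z. Friggstad and P. Wu. Multiple swap local search approximations for uniform-cost capacitated facility location with extensions to outliers. arXiv:2610.41187, 2026. (Further reading, on uniform opening costs.)
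7. N. Garg, R. Khandekar, and V. Pandit. Improved approximation for universal facility location. In *Proc. 16th SODA*, pages 959–960, 2005.
8. M. R. Korupolu, C. G. Plaxton, and R. Rajaraman. Analysis of a local search heuristic for facility location problems. *Journal of Algorithms*, 37(1):146–188, 2000.
9. M. Mahdian and M. Pál. Universal facility location. In *Proc. 11th ESA*, pages 409–421, 2003.
10. M. Pál, É. Tardos, and T. Wexler. Facility location with nonuniform hard capacities. In *Proc. 42nd FOCS*, pages 329–338, 2001.
11. J. Vygen. From stars to comets: Improved local search for universal facility location. *Operations Research Letters*, 35(4):427–433, 2007.
12. J. Zhang, B. Chen, and Y. Ye. A multiexchange local search algorithm for the capacitated facility location problem. *Mathematics of Operations Research*, 30(2):389–403, 2005.
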